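# A Cube-Root Law for Gaussian Messages over AWGN Channels with Weakly Noisy Output Feedback at Fixed Blocklength

Claude

*Autonomous unpublished manuscript*

## Abstract

With noiseless output feedback, a linear scheme conveys a standard Gaussian message over $N$ uses of an additive white Gaussian noise (AWGN) channel of SNR $S$ with the least possible mean squared error (MSE), $(1+S)^{-N}$. With noisy feedback the best linear scheme is known, and we ask how much an arbitrary scheme can gain over it. Let $\beta$ be the ratio of the feedback and forward noise variances. For every fixed $N\ge2$, all $S\ge S_0(N)$ and all $0<\beta\le\beta_0(N)$, we show that the optimal MSE under an expected power constraint is
$$(1+S)^{-N}\Big(1+\Theta\big(\min\{\beta S^{N-1},\,(\beta\ln(1/\beta))^{1/3}\}\big)\Big),$$
with implied constants that depend only on $N$. The first term in the minimum is the loss of the best linear scheme, which is unbounded in $S$. We construct two explicit nonlinear schemes that together cap the loss at the second term. We then prove a matching lower bound for all measurable encoders and decoders, including the logarithm.

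## I. Introduction

Output feedback does not raise the capacity of a memoryless channel, but it can remove the need for long codes. Elias [2] showed that a single Gaussian sample can be sent over an AWGN channel with *noiseless* feedback exactly at the Shannon limit, for any number of transmissions. The same recursion underlies the Schalkwijk–Kailath (SK) scheme [3].

For *noisy* output feedback, most analytical work on this problem concerns linear schemes. Chance and Love [4] bounded their received SNR and gave an asymptotically optimal design. Mishra, Vasal and Kim [1] introduced sequential linear schemes, whose encoder keeps a scalar state, and optimized them by dynamic programming. Nam, Jang, Tripathi and Love [6], following [5], recently obtained the optimal linear scheme under a total power constraint. The question raised at the start of [1] remains: what can *any* scheme achieve for a Gaussian message with a limited number of transmissions?

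Nonlinear schemes are known for related models. Martins and Weissman [7] treat feedback that is quantized or has bounded noise. Ben-Yishai and Shayevitz [8] use modulo arithmetic with an active receiver, and Zhou et al. [9] send bits with noiseless or active feedback. Without feedback, Kleiner and Rimoldi [10] attain an MSE of $S^{-N+o(1)}$, and Ingber et al. [11] give finite-dimensional lower bounds. To our knowledge, no earlier result determines the price of passive Gaussian feedback noise for unrestricted schemes at fixed blocklength.

In this paper we determine that price up to constant factors, when the SNR is above a constant and the feedback noise is below a constant (Theorem 1). Our contributions are as follows.

- We construct schemes whose MSE is within a factor $1+O((\beta\ln(1/\beta))^{1/3})$ of the noiseless-feedback limit, uniformly in the SNR. They beat every linear scheme by a factor of order $\beta S^{N-1}$ when that quantity is large (Section III).
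- We prove a matching lower bound. Its main step shows that a nearly optimal encoder must locally imitate the SK recursion (Section IV).
- We locate the SNR at which the excess MSE of linear schemes, including that of [1], stops being of optimal order (Section V).

## II. Problem setup and prior work

A message $w\sim\mathcal N(0,1)$ is sent in $N\ge2$ transmissions. The forward and feedback channels are
$$y_t=x_t+n_t,\qquad \tilde y_t=y_t+\tilde n_t,\qquad t=1,\dots,N,$$
where $n_t\sim\mathcal N(0,1)$, $\tilde n_t\sim\mathcal N(0,\beta)$ and $w$ are all independent. A scheme consists of Borel maps $x_t=\phi_t(w,\tilde y^{t-1})$ and $\hat w=\psi(y^N)$. It is *linear* if every $\phi_t$ is linear.

Following [1], the *peak* power constraint is $\mathbb E x_t^2\le S$ for each $t$, and the *total* power constraint is $\sum_t\mathbb E x_t^2\le NS$. In the notation of [1], $N=T+1$.

Let $D^*$ and $D_{\rm lin}$ be the infima of $\mathbb E(w-\hat w)^2$ over all schemes and over linear schemes. Define
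$$\Gamma^*=(1+S)^ND^*-1,\qquad \Gamma_{\rm lin}=(1+S)^ND_{\rm lin}-1,\qquad \lambda=\big(\beta\ln(1/\beta)\big)^{1/3}.$$
The letters $c,C$ denote positive constants that depend only on $N$, and $A\asymp B$ means $cB\le A\le CB$.

**Theorem 1 (Cube-root law).** *For every $N\ge2$ there are $S_0,\beta_0>0$ such that, for all $S\ge S_0$ and $0<\beta\le\beta_0$, under either power constraint,*
$$\Gamma^*\asymp\min\{\beta S^{N-1},\lambda\},\qquad\text{whereas}\qquad \Gamma_{\rm lin}\asymp\beta S^{N-1}.$$

The theorem follows from Lemmas 1 and 2 and Theorems 2–4. Throughout, $S_0$ is taken large enough and $\beta_0$ small enough in terms of $N$.

We use the standard splitting of the noise into a part that the transmitter observes and a part that it does not. The variables
$$z_t=\frac{n_t+\tilde n_t}{\sqrt{1+\beta}},\qquad v_t=\frac{\beta n_t-\tilde n_t}{\sqrt{\beta(1+\beta)}}$$
are independent and standard normal. Put $X_t=x_t/\sqrt S$, $a=\sqrt{S(1+\beta)}$ and $K=\sqrt{1+a^2}$. The scaled output $r_t=\sqrt{1+\beta}\,y_t$ satisfies
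$$r_t=s_t+\sqrt\beta\,v_t,\qquad s_t=aX_t+z_t. \tag{1}$$
The encoder is an arbitrary function of $(w,z^{t-1})$, or equivalently of $(w,s^{t-1})$. Note that $1+S\le K^2\le(1+\beta)(1+S)$.

### A. Prior work on noiseless feedback: the Elias–SK recursion

The Gaussian rate-distortion function and the feedback capacity give the Shannon bound $D^*\ge(1+S)^{-N}$. The following recursion attains it when $\beta=0$.

**Lemma 1.** *Let $X_1$ be independent of the noises, with $\mathbb EX_1^2\le1$. Use $j$ transmissions with*
$$X_{t+1}=KX_t-as_t/K=(X_t-az_t)/K. \tag{2}$$
*Then $\mathbb EX_t^2\le1$ for all $t$. The estimate $\hat X_1=\sum_{t\le j}aK^{-t-1}r_t$ satisfies*
$$\hat X_1-X_1=-K^{-j}X_{j+1}+\sqrt\beta\sum_{t\le j}aK^{-t-1}v_t, \tag{3}$$
*and its MSE is at most $K^{-2j}(1+\beta K^{2j-2})$.*

*Proof.* We have $\mathbb EX_{t+1}^2=(\mathbb EX_t^2+a^2)/K^2$. Iterating $X_t=as_t/K^2+X_{t+1}/K$ gives (3). Its two terms are independent, and $a^2\sum_{t\ge1}K^{-2t}=1$. ∎

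### B. Prior work on noisy feedback: linear schemes

Lemma 1 gives $\Gamma^*\le\Gamma_{\rm lin}\le C\beta S^{N-1}$. The exact linear optimum is described in [6], but only its order is needed here.

**Lemma 2.** $\Gamma_{\rm lin}\ge c\beta S^{N-1}$.

*Proof.* For a linear encoder the optimal estimate is linear, $\hat w=q\cdot r$. By (1) and the Shannon bound for the channel with output $s_t$, its MSE satisfies
$$D=\mathbb E(w-q\cdot s)^2+\beta|q|^2\ge K^{-2N}+\beta|q|^2.$$
Also $1-D=\mathbb E[w\hat w]\le|q|\,a\sqrt N$. Hence $D\ge K^{-2N}+\beta/(4Na^2)$ if $D\le1/2$, and this bound is trivial otherwise. It follows that $\Gamma_{\rm lin}\ge\beta S^{N-1}/(8N)-N\beta$. ∎

**Remark 1 (The dynamic programming scheme).** Recursion (2) is sequentially linear in the sense of [1]. The optimal sequential linear scheme therefore also has relative excess MSE of order $\beta S^{N-1}$.

## III. Quantized feedback schemes

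In (3), the unseen noise $v_1$ enters the estimate with a weight that later transmissions do not reduce. To remove it, we replace $s_t$ by a lattice point that both terminals can determine. Quantization is used for this purpose in [7]. Here the receiver is passive and the noise is unbounded, so the transmitter must itself keep the receiver away from the cell boundaries.

A lattice of step $\Delta$ costs a fraction of order $\Delta^2$ of the power. Guard zones of width $\sqrt{\beta\ln(1/\beta)}$ cost a fraction of order $\sqrt{\beta\ln(1/\beta)}/\Delta$. We balance the two by setting
$$\Delta=\sqrt\lambda,\qquad L=\sqrt{(8N+4)\ln(1/\beta)},$$
so that $L\sqrt\beta\asymp\lambda\Delta$. Let $\mathcal E$ be the event that $|w|$ and all $|z_t|,|v_t|$ are at most $L$. Then
$$\sqrt{\Pr(\mathcal E^c)}\le C\beta^{2N+1}. \tag{4}$$

**Lemma 3.** *Let $z$ be standard normal, and let $h$ be periodic with period at most $\Delta$ and $|h|\le\Delta$. Then $|\mathbb E[zh(z)]|\le C\Delta^2$. If $h$ has zero mean over a period, then also $|\mathbb Eh(z)|\le C\Delta^2$.*

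*Proof.* Subtracting the mean of $h$ does not change $\mathbb E[zh(z)]$. A zero-mean $h$ has a primitive $H$ with $|H|\le2\Delta^2$. Integration by parts gives $\mathbb Eh(z)=\mathbb E[zH(z)]$ and $\mathbb E[zh(z)]=\mathbb E[(z^2-1)H(z)]$. ∎

### A. A sequential scheme for moderate SNR

If $\beta K^{2N-2}\le\lambda$, Lemma 1 already gives the upper bound of Theorem 1. Otherwise let $j\le N-1$ be the least positive integer with $\beta K^{2j}>\lambda$, so that $\beta K^{2j-2}\le\lambda$. Set
$$q=N-j,\qquad \alpha=9L\sqrt\beta/\Delta\asymp\lambda,\qquad \mu=1-\alpha a/K,\qquad \gamma=(1+C_1\lambda)^{-1},$$
with $C_1$ a large constant. Like the schemes of [1], the encoder below keeps one scalar state.

**Algorithm 1 (Quantized SK scheme).**

*Encoder.* Start from $X_1=w$. For $t=1,\dots,q$, choose $m_t\in\Delta\mathbb Z$ such that
$$\rho_t:=s_t-\alpha KX_t-\mu m_t\in[-\mu\Delta/2,\ \mu\Delta/2),$$
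and set $X_{t+1}=\gamma(KX_t-am_t/K)$. Send $X_{q+1}$ in the last $j$ transmissions by (2).

*Decoder.* Form $\hat X_{q+1}$ as in Lemma 1. For $t=q,\dots,1$, let $\hat m_t$ be the point of $\Delta\mathbb Z$ nearest to $r_t-\alpha\hat X_{t+1}/\gamma$, and set $\hat X_t=(\hat X_{t+1}/\gamma+a\hat m_t/K)/K$. Output $\hat w=\hat X_1$.

The term in $\alpha$ lets the later transmissions shift the receiver's lattice. This creates the guard zones.

**Theorem 2.** *If $\beta K^{2N-2}>\lambda$ and $K\le1/\beta$, Algorithm 1 meets the peak power constraint and has MSE at most $(1+C\lambda)K^{-2N}$.*

*Proof.* Substituting the definition of $\rho_t$ gives
$$X_{t+1}=\frac{\gamma}{\mu}\cdot\frac{X_t-az_t+a\rho_t}{K}. \tag{5}$$
Given $X_t$, the variable $\rho_t$ is a zero-mean periodic function of $z_t$. If $\mathbb EX_t^2\le1$, Lemma 3 gives $\mathbb EX_{t+1}^2\le(\gamma/\mu)^2(1+C\lambda)\le1$, by the choice of $C_1$.

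Let $\zeta=\hat X_{q+1}-X_{q+1}$. Lemma 1 gives $\mathbb E\zeta^2\le(1+\lambda)K^{-2j}$. On $\mathcal E$, equations (2) and (5) give $|X_t|\le CL$. Since $K^{-j}\le\sqrt{\beta/\lambda}$, equation (3) then gives $|\zeta|\le CL\sqrt{\beta/\lambda}$.

We show by backward induction that every $\hat m_t$ is correct on $\mathcal E$. We have
$$r_t-\alpha\hat X_{t+1}/\gamma-m_t=\rho_t+\sqrt\beta v_t-\alpha(\hat X_{t+1}-X_{t+1})/\gamma.$$
If the later decisions are correct, the last term has size at most $2\alpha|\zeta|\le L\sqrt\beta$. Also $\Delta/2-|\rho_t|\ge\alpha\Delta/4>2L\sqrt\beta$. Thus $\hat m_t=m_t$, and $\hat X_t-X_t=(\hat X_{t+1}-X_{t+1})/(\gamma K)$.

On $\mathcal E$ the final error is therefore $(\gamma K)^{-q}\zeta$, which contributes at most $(1+C\lambda)K^{-2N}$ to the MSE. In every case $|\hat X_t|\le C(|\hat X_{t+1}|+|r_t|/K+1)$, so $\mathbb E(\hat w-w)^4\le C$. By (4) and Cauchy–Schwarz, $\mathcal E^c$ contributes at most $C\beta^{2N+1}\le C\beta K^{-2N}$. ∎

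### B. A scheme for arbitrarily high SNR

As $S\to\infty$, the guard zones of Algorithm 1 would have to widen. We avoid this by protecting each digit of the message according to its significance. Digit interleaving goes back to Shannon [12], and protected digit expansions appear in [13]. Digital symbols followed by one analog symbol are used in [10].

**Theorem 3.** *If $K\ge1/\beta$, there is a scheme that meets the peak power constraint and has MSE at most $(1+C\lambda)K^{-2N}$.*

*Proof.* **Outer layer.** Write $[x]=\Delta\lfloor x/\Delta\rfloor$ and $z_0=w$. Set $a_1=a/(1+C_2\lambda)$ and $B=(1-\lambda)a_1\Delta$. The encoder sends
$$aX_t=a_1[z_{t-1}]+p_t,$$
where $p_t\in[0,B]$ is a function of $\xi=(w-[w])/\Delta\in[0,1)$ defined below.

Then $aX_t/a_1=z_{t-1}+h(z_{t-1})$, where $h$ is $\Delta$-periodic and $|h|\le\Delta$. For $t\ge2$ we condition on $w$ to see this. Lemma 3 gives $\mathbb EX_t^2\le1$ when $C_2$ is large.

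The bands $a_1m+[0,B]$, $m\in\Delta\mathbb Z$, are separated by gaps of length $a_1\Delta\lambda\ge\sqrt K$. The receiver assigns each $r_t$ to the nearest band. All assignments are correct except with probability $Ce^{-cK}$.

When they are correct, the receiver knows $[w],[z_1],\dots,[z_{N-1}]$. It subtracts $a_1[z_{t-1}]$ from $r_t$, and for $t<N$ it also subtracts $[z_t]+\Delta/2$. This leaves $p_t+\nu_t$, where
$$|\nu_t|\le\Delta/2+\sqrt\beta|v_t|\quad(t<N),\qquad \nu_N=z_N+\sqrt\beta v_N.$$

**Inner layer.** Let $G=4L$, and let $n\ge0$ be the largest integer with $b:=2^{-n}B-2G\ge G/\lambda$. Such an integer exists because $B\ge\Delta/(4\beta)$, and then $b\le3G/\lambda$. For $0\le J<2^n$ define the block
$$[\pi(J),\pi(J)+b]\subset[0,B],\qquad \pi(J)=Jb+G\sum_{l\ge0}\lfloor J/2^l\rfloor.$$
If $\lfloor J/2^l\rfloor\ne\lfloor J'/2^l\rfloor$, blocks $J$ and $J'$ are at least $(l+1)G$ apart.

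Put $d=\Delta+3L\sqrt\beta$ and $\Lambda=\lfloor b/d\rfloor$. Expand
$$\xi=2^{-nN}\big(J+\Lambda^{1-N}(I+\eta)\big),$$
with integers $0\le J<2^{nN}$, $0\le I<\Lambda^{N-1}$ and a real $\eta\in[0,1)$. Deal the binary digits of $J$ cyclically into $N$ integers $J_1,\dots,J_N$ of $n$ digits each. Let $I_1,\dots,I_{N-1}$ be the base-$\Lambda$ digits of $I$. Set
$$p_t=\pi(J_t)+I_td\quad(t<N),\qquad p_N=\pi(J_N)+\eta b.$$
The receiver chooses the nearest block in each coordinate, then the nearest value of $I_t$ or of $\eta\in[0,1]$, and reassembles $\hat w$.

**Error.** Suppose first that the bands are correct, and put $H=2^{-nN}\Delta$. On $\mathcal E$ all $J_t$ and $I_t$ are decoded correctly, so $|\hat w-w|\le H|\nu_N|/(b\Lambda^{N-1})$. Since $2^nb=(1+O(\lambda))K\Delta$ and $\Lambda=(1+O(\lambda))b/\Delta$,
$$\frac{H}{b\Lambda^{N-1}}=(1+O(\lambda))K^{-N}. \tag{6}$$
This case contributes at most $(1+C\lambda)K^{-2N}$.

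In general, if $\max_t|\nu_t|<(l+1)G/2$, only the lowest $lN$ digits of $J$ can be wrong. Hence $|\hat w-w|\le H\,4^{N\max_t|\nu_t|/G}$, and this bound has fourth moment at most $CH^4$. By (6), $H\le(\beta K)^{-N}$. By (4), the event $\mathcal E^c$ therefore contributes at most $C\beta K^{-2N}$.

Finally, $|\hat w|\le|r_1|/a_1+3\Delta$ always holds. By Cauchy–Schwarz, band errors contribute at most $Ce^{-cK}\le CK^{-2N-1}\le C\beta K^{-2N}$. ∎

## IV. Lower bound for arbitrary schemes

**Theorem 4.** *Under the total power constraint, $\Gamma^*\ge c\min\{\beta S^{N-1},\lambda\}$ for $S\ge S_0$ and $0<\beta\le\beta_0$.*

Suppose that no such constants exist. Then there is a sequence of schemes along which $K\to\infty$, $\beta\to0$, and the MSE is at most $(1+\varepsilon)K^{-2N}$, where
$$\beta\le\varepsilon=o\big(\min\{\beta K^{2N-2},\lambda\}\big). \tag{7}$$
Here we used that $\beta$ is itself negligible against the minimum. We may assume that each decoder is bounded, since clipping at a high level changes its MSE arbitrarily little. With $\ell=\sqrt{\ln(1/\varepsilon)}$, condition (7) gives
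$$\varepsilon^{3/2}=o(\sqrt\beta\,\ell),\qquad \varepsilon^2=o(\sqrt\beta). \tag{8}$$

All statements below refer to this sequence, far enough along. We write $F=O_p(x)$ if $F/x$ is bounded in probability, and $F=o_p(x)$ if $F/x\to0$ in probability.

We will show that the decoder changes little when one output moves by slightly more than $\sqrt\varepsilon$. We will also show that the encoder is locally linear. Section IV-D shows that these two properties are incompatible.

### A. A Gaussian reference law

Write $K^N\hat w=g(r)$, and define
$$f(s)=\mathbb E_v\,g(s+\sqrt\beta v),\qquad V(s)=\operatorname{Var}_v g(s+\sqrt\beta v),\qquad X_{N+1}=K^Nw-f(s).$$
Then $\mathbb EX_{N+1}^2+\mathbb EV\le1+\varepsilon$.

From now on **all quantities are functions of $(w,s)$**. In particular, $z_t=s_t-aX_t(w,s^{t-1})$. Put
$$Y_t=s_t/K,\qquad U_t=KX_t-aY_t=(X_t-az_t)/K,$$
$$A_t(w,s^t)=X_{t+1}^2+|Y^t|^2-|z^t|^2-w^2,\qquad 0\le t\le N.$$
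Since $X_t^2+z_t^2=Y_t^2+U_t^2$,
$$A_t=A_{t-1}+X_{t+1}^2-U_t^2. \tag{9}$$
For the SK recursion, $X_{t+1}=U_t$ and every $A_t$ vanishes.

Let $P$ be the law of $(w,s)$. Expectations are under $P$ unless marked otherwise. Let $Q$ be the law of $(w,s)$ under which $Y_1,\dots,Y_N,X_{N+1}$ are independent and standard normal. Comparing densities gives $dQ/dP=e^{-A_N/2}$. The next lemma is a quantitative form of the equality conditions in the Shannon bound (cf. [14]).

**Lemma 4.** *We have $\mathbb EV\le\varepsilon$ and*
$$\mathbb E[A_N;A_N>1]+\mathbb E\min(A_N^2,1)+\mathbb E_Q\min(A_N^2,1)\le C\varepsilon.$$
*The total variation distance between $P$ and $Q$ tends to zero. For every function $0\le\varphi\le1$,*
$$\mathbb E\varphi\le2\mathbb E_Q\varphi+C\varepsilon,\qquad \mathbb E_Q\varphi\le2\mathbb E\varphi+C\varepsilon. \tag{10}$$

*Proof.* The power constraint gives $\mathbb E|Y^N|^2\le N$, so $\mathbb EA_N+\mathbb EV\le\varepsilon$. Let $\chi(x)=x/2+e^{-x/2}-1\ge0$. Since $\mathbb Ee^{-A_N/2}=1$, we get $2\mathbb E\chi(A_N)+\mathbb EV\le\varepsilon$.

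The first assertions follow because $\chi(x)\ge c\min(x^2,1)(1+e^{-x/2})$ for all $x$, and $\chi(x)\ge cx$ for $x>1$. In particular, $dQ/dP\to1$ in probability, which gives convergence in total variation. For (10), split according to whether $|A_N|\le1$. ∎

### B. The decoder varies slowly

**Lemma 5.** *Let $e_j$ be a coordinate vector. If $0<\Delta\le1$ and $\varepsilon\Delta=o(\sqrt\beta\,\ell)$, then under $Q$,*
$$\sup_{0\le x\le\Delta}|f(s+xe_j)-f(s)|=O_p\big(\Delta\sqrt{\varepsilon/\beta}\big).$$

*Proof.* By Lemma 4, $\mathbb E_Q\min(V,1)\le C\varepsilon$. We restrict to the event $|s_j|\le K^2$, whose probability tends to one. There a shift of $s_j$ by at most $2$ changes the $Q$-density of $s$ by a bounded factor. So on this event the same bound holds for $V(s+xe_j)$, for each $|x|\le2$.

With $v'$ an independent copy of $v$,
$$e^{x^2/\beta}V(s+xe_j)=\tfrac12\,\mathbb E_{v,v'}\Big[\big(g(s+\sqrt\beta v)-g(s+\sqrt\beta v')\big)^2e^{x(v_j+v_j')/\sqrt\beta}\Big].$$
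The right side is convex in $x$, so on one half-line it is at least its value at $0$. Thus if $V>1/\varepsilon$ at a point, then $V\ge1$ on an adjacent segment of length $\sqrt\beta\,\ell$.

Apply Markov's inequality to the length of $\{x\in[-\sqrt\beta\ell,\Delta+\sqrt\beta\ell]:V(s+xe_j)\ge1\}$. The probability that $V(s+xe_j)>1/\varepsilon$ for some $x\in[0,\Delta]$ is then at most $C\varepsilon(2+\Delta/(\sqrt\beta\ell))=o(1)$.

Gaussian integration by parts gives $|\partial_jf|\le\sqrt{V/\beta}$. Outside the event just bounded, the supremum is therefore at most
$$\beta^{-1/2}\int_0^\Delta\min\big(\sqrt{V(s+xe_j)},\,\varepsilon^{-1/2}\big)\,dx.$$
The integrand is at most $\sqrt{\min(V,1)}+\varepsilon^{-1/2}\mathbf 1\{V\ge1\}$, whose mean is at most $C\sqrt\varepsilon$. ∎

### C. The encoder is locally linear

Let $k=\lfloor K\rfloor$. For a parameter $\tau\in[1,4]$ put
$$h_t=\tau k^{-t},\qquad \kappa_t=K^th_t\in[1,5].$$
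All bounds below are uniform in $\tau$. When we shift $w$, the outputs $s$ are held fixed. For a function $F$ of $(w,s)$, let
$$d_t(F)=\min_{\sigma=\pm1}\max_{i=\pm1}|F(w+ih_t)-F(w)-\sigma\kappa_ti|.$$
We measure the departure from the SK recursion at two scales:
$$\delta_t=\max_{|i|\le1}|A_t(w+ih_t)|+d_t(X_{t+1}),\qquad \delta_t'=\max_{|i|\le1}|A_t(w+ih_{t+1})|+d_{t+1}(KX_{t+1}).$$
Here $i$ is an integer, and both quantities are functions of $(w,s^t)$.

Let $\Omega_t(M)=\{w^2+|z^t|^2\le M\}$. The density of $(w,s^t)$ is proportional to $e^{-(w^2+|z^t|^2)/2}$. Hence, for every $\varphi\ge0$ and every fixed $x$,
$$\mathbb E\big[(\varphi\mathbf 1_{\Omega_t(M)})(w+x,s^t)\big]\le e^{M/2}\,\mathbb E[\varphi;\Omega_t(M)]. \tag{11}$$

**Definition 1.** For $0<\theta\le1$, a function $\delta$ of $(w,s^t)$ is *small at level $\theta$* if, for every $M$,
$$\mathbb E[\min(\delta^2,\theta);\Omega_t(M)]\le C_M\varepsilon.$$
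If in addition $\varepsilon=o(\theta)$, then $\delta=O_p(\sqrt\varepsilon)$.

The next three lemmas propagate smallness backward in time.

**Lemma 6 (One step backward).** *The function $\delta_N$ is small at level $1$. If $\delta_t$ is small at level $\theta$, so is $\delta_{t-1}'$.*

*Proof.* See Appendix A. ∎

**Lemma 7 (Change of scale).** *Suppose that $\delta_t'$ is small at level $\theta$.*

*(a) The function $\delta_t$ is small at level $\theta/K$.*

*(b) If $1\le n\le k$ and $n\varepsilon=o(\theta)$, then*
$$|X_{t+1}(w+nh_{t+1})-X_{t+1}(w)|=K^tnh_{t+1}\big(1+O_p(\sqrt\varepsilon)\big).$$

*Proof.* Fix $M$, and let $M'=(\sqrt{M+1}+6)^2+1$. Put $w_i=w+ih_{t+1}$ and
$$Z_i=\min(\delta_t'(w_i)^2,\theta)\,\mathbf 1\{(w_i,s^t)\in\Omega_t(M')\},\qquad Z=\sum_{|i|\le n}Z_i.$$
By (11), $\mathbb EZ_i\le C_M\varepsilon$.

Suppose that $(w,s^t)\in\Omega_t(M)$ and $Z<\theta$. We claim that every $w_i$ with $|i|\le n$ lies in $\Omega_t(M')$, and hence has $\delta'_t(w_i)<1$. This holds at $i=0$, where it gives $X_{t+1}^2+|Y^t|^2\le M+1$. If it holds at all earlier indices between $0$ and $i$, then $|A_t(w_i)|\le1$ and $|X_{t+1}(w_i)-X_{t+1}(w)|\le6|i|/K\le6$. The definition of $A_t$ then puts $w_i$ in $\Omega_t(M')$, proving the claim.

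The signs $\sigma$ at consecutive indices agree, because they describe a common increment with errors below $1\le\kappa_{t+1}$. Summing the increments and applying Cauchy–Schwarz gives
$$\big|KX_{t+1}(w_{\pm n})-KX_{t+1}(w)\mp\sigma\kappa_{t+1}n\big|\le\sqrt{nZ}.$$
Part (b) follows from Markov's inequality, since $P(\Omega_t(M))\to1$ as $M\to\infty$.

For (a), take $n=k$ and note that $kh_{t+1}=h_t$ and $k\kappa_{t+1}/K=\kappa_t$. Whether or not $Z<\theta$, on $\Omega_t(M)$ we have
$$\min(\delta_t^2,\theta/K)\le2(Z/K+Z_{-k}+Z_0+Z_k).$$
The right side has mean at most $C_M\varepsilon$. ∎

At the last transmission the level can be improved by a factor $\ell$. This is needed to retain the logarithm in Theorem 4 at every SNR when $N\ge3$.

**Lemma 8.** *If $K\ge\varepsilon^{-1/N}$, then $\delta_{N-1}$ is small at level $\ell/K$.*

*Proof.* See Appendix B. ∎

### D. Proof of Theorem 4

**Step 1: Choice of a transmission.** By (7), after passing to a subsequence there is $m\in\{1,\dots,N-1\}$ such that
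$$\varepsilon=o(\beta K^{2m}),\qquad\text{and}\qquad \beta K^{2m-2}=O(\varepsilon)\ \text{ if }m\ge2. \tag{12}$$
Put $j=N-m$. If $m\ge2$, then (8) and (12) give $\varepsilon K^{m-1}=o(\ell)$.

We may also assume that either $K\ge\varepsilon^{-1/N}$ always or $K<\varepsilon^{-1/N}$ always. By Lemmas 6–8, the functions $\delta_j',\dots,\delta'_{N-1}$ are all small at level
$$\theta=\begin{cases}\ell K^{1-m},& m\ge2\text{ and }K\ge\varepsilon^{-1/N},\\ K^{1-m},&\text{otherwise.}\end{cases}$$
In each case $\varepsilon=o(\theta)$. Together with Lemma 4, this gives, under both $P$ and $Q$,
$$A_t=O_p(\sqrt\varepsilon),\qquad j\le t\le N. \tag{13}$$

Let $\omega\to\infty$, and set
$$\Delta=\omega\sqrt\varepsilon,\qquad n=\big\lceil\omega\Delta\sqrt{\varepsilon/\beta}\,K^{1-m}\big\rceil,\qquad u=nk^{-j-1}.$$
By (8) and (12), we can let $\omega$ grow so slowly that $\Delta\to0$, $\varepsilon\Delta=o(\sqrt\beta\ell)$, $n\le k$, and
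$$n\varepsilon/\theta\le\varepsilon/\theta+\omega^2\varepsilon^2/\sqrt\beta\to0.$$

Write $X=X_{j+1}$, a function of $(w,s^j)$. Call a random point *typical* if its law is within $o(1)$ in total variation of the corresponding marginal of $P$. Every $O_p$ statement under $P$ holds at typical points.

**Step 2: The later outputs leave $2^m$ candidates for $X$.** Work under $Q$. By (9) and (13), $X_{t+1}^2-U_t^2=O_p(\sqrt\varepsilon)$ for $j<t\le N$. If $X_{t+1}$ is asymptotically standard normal, then $1/X_{t+1}=O_p(1)$, so $U_t=\pm X_{t+1}+O_p(\sqrt\varepsilon)$. Consequently
$$X_t=(aY_t\pm X_{t+1})/K+O_p(\sqrt\varepsilon),$$
and $X_t=Y_t+o_p(1)$ is again asymptotically standard normal.

By induction from $t=N$, we find that $X=O_p(1)$, and that $X$ lies within $O_p(\sqrt\varepsilon)$ of one of $2^m$ numbers determined by $(Y_{j+1},\dots,Y_N,X_{N+1})$.

**Step 3: A two-point bound.** Suppose that $(w,s^j)$ and $(w',s^j)$ are both typical, and that $|w-w'|\le u$ with probability tending to one. We claim that
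$$|X(w,s^j)-X(w',s^j)|\le K^j|w-w'|+O_p(\sqrt\varepsilon). \tag{14}$$

Draw $w''$ uniformly from $[w+2u,w+3u]$, and write $w''=w+\tau u=w'+\tau'u$. On the event $|w-w'|\le u$, each of $\tau,\tau'$ lies in $[1,4]$ and has conditional density at most $1$. Lemma 7(b) is uniform in $\tau$, so it applies to both increments. With $\bar u=K^ju\le2$, it gives
$$\frac{X(w,s^j)-X(w',s^j)}{\bar u}=\pm\tau\pm\tau'+O_p(\sqrt\varepsilon).$$
Given $(w,w',s^j)$, the left side is fixed, while $\tau+\tau'$ is uniform on an interval of length $2$. So the probability that $\tau+\tau'$ is within $\varepsilon^{1/4}$ of the absolute value of the left side tends to zero. The two signs are therefore opposite with probability tending to one. Since $|\tau-\tau'|\bar u=K^j|w-w'|$, this proves (14).

**Step 4: Contradiction.** Draw $(w,s)$ from $Q$. For $i=0,\dots,2^m$ define
$$s^{(i)}=s+i\Delta e_j,\qquad w^{(i)}=w+K^{-N}\big(f(s^{(i)})-f(s)\big),\qquad X^{(i)}=X(w^{(i)},s^{(i)}).$$
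In the coordinates $(Y^N,X_{N+1})$, this only shifts $Y_j$ by $i\Delta/K$. All these points are therefore typical, and they share the same $2^m$ candidates from Step 2. By the pigeonhole principle,
$$\min_{i<i'}\big|(X^{(i')})^2-(X^{(i)})^2\big|=O_p(\sqrt\varepsilon)=o_p(\Delta). \tag{15}$$

Now fix $i<i'$, and consider the mixed point $(w^{(i)},s^{(i')})$, keeping only the first $j$ outputs. It is obtained from a typical point by adding $(i'-i)\Delta$ to $z_j$, with $w$ and $z^{j-1}$ unchanged. Hence it is typical too. By Lemma 5,
$$K^j|w^{(i')}-w^{(i)}|=O_p\big(\Delta\sqrt{\varepsilon/\beta}\,K^{-m}\big).$$
This is $o_p(\Delta)$ by (12), and it is $o_p(K^ju)$ by the choice of $n$. Thus (14) gives
$$X^{(i')}=X(w^{(i)},s^{(i')})+o_p(\Delta).$$

Passing from $(w^{(i)},s^{(i)})$ to the mixed point leaves $A_{j-1}$ and $X_j$ unchanged, and it lowers $U_j$ by $(i'-i)\Delta a/K$. Let $U_j^{(i)}$ be the value of $U_j$ at $(w^{(i)},s^{(i)})$. Applying (9) and (13) at both points yields
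$$(X^{(i')})^2-(X^{(i)})^2=-2(i'-i)\Delta\,\frac aK\,U_j^{(i)}+o_p(\Delta). \tag{16}$$

Under $P$, the variable $U_j$ is conditionally Gaussian given $X_j$, with variance $a^2/K^2\ge1/2$. So $1/U_j^{(i)}=O_p(1)$ for each $i$. There are finitely many pairs, and (16) contradicts (15). ∎

## V. Interpretation

Theorem 1 determines the order of the possible improvement over linear coding. Both corollaries follow directly from it.

**Corollary 1 (Gain over linear schemes).** *For fixed $N\ge2$, $S\ge S_0$ and $0<\beta\le\beta_0$,*
$$\frac{D_{\rm lin}}{D^*}\asymp1+\beta S^{N-1},\qquad \frac{\Gamma_{\rm lin}}{\Gamma^*}\asymp\max\Big\{1,\frac{\beta S^{N-1}}{\lambda}\Big\}.$$

By Remark 1, the same statements hold for the optimal sequential linear scheme of [1]. Its excess MSE has optimal order exactly when
$$S^{N-1}=O\big(\beta^{-2/3}\ln^{1/3}(1/\beta)\big).$$
Nonlinear schemes thus overtake it while its relative loss is still only of order $\lambda$.

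**Corollary 2 (High SNR).** *For fixed $N\ge2$ and $0<\beta\le\beta_0$, both $\liminf_{S\to\infty}\Gamma^*$ and $\sup_{S\ge S_0}\Gamma^*$ are of order $(\beta\ln(1/\beta))^{1/3}$.*

In this range, keeping the relative excess below a small $\epsilon$ at every $S\ge S_0$ is possible for $\beta$ up to order $\epsilon^3/\ln(1/\epsilon)$, and no further. A linear scheme needs $\beta=O(\epsilon S^{1-N})$.

## VI. Conclusion

For a fixed number of transmissions, SNR above a constant and feedback noise below a constant, we determined the order of the excess MSE caused by passive feedback noise. It follows the linear-coding loss $\beta S^{N-1}$ and then saturates at order $(\beta\ln(1/\beta))^{1/3}$.

Our constants depend on $N$, and the argument by contradiction does not provide numerical values for them. The sharp leading constant at high SNR and its dependence on $N$ remain open.

## Appendix

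Constants in this appendix may also depend on $M$.

### A. Proof of Lemma 6

Since $X_{N+1}=K^Nw-f(s)$, we have $d_N(X_{N+1})=0$. On $\Omega_N(M)$, either $|A_N|>1$ or $X_{N+1}^2\le M+1$. The first event has probability at most $C\varepsilon$. On the second we pass to $Q$ by (10). Shifting $w$ by $\pm h_N$ shifts $X_{N+1}$ by $\pm\kappa_N$, which changes the $Q$-density there by a bounded factor. The bound $\mathbb E_Q\min(A_N^2,1)\le C\varepsilon$ now shows that $\delta_N$ is small at level $1$.

For the second assertion, fix $(w,s^{t-1})\in\Omega_{t-1}(M)$ and $\zeta\in[0,1]$. Consider the three values of $s_t$ given by
$$z_t=\zeta-lK/a\in[-3,1],\qquad l=0,1,2.$$
At these points $U_t=\eta+l$, where $\eta=(X_t-a\zeta)/K$. Let $\delta$ be the largest of the three values of $\delta_t$. We claim that
$$\delta\le1\quad\Longrightarrow\quad\delta_{t-1}'\le C\delta. \tag{17}$$

If $\delta\le1$, then $|A_t|\le1$, so $X_{t+1}$ and $Y_t$ are bounded at the three points. Hence $X_t=(KY_t-z_t)/a$ and $\eta$ are bounded too. For $i\in\{-1,0,1\}$ put
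$$\alpha_i=A_{t-1}(w+ih_t),\qquad b_i=KX_t(w+ih_t)-KX_t(w).$$
Neither depends on $l$, and shifting $w$ by $ih_t$ adds $b_i$ to $U_t$.

Let $\xi_l$ be the value of $X_{t+1}$ at the $l$-th point, multiplied by the sign that attains $d_t(X_{t+1})$ there. With $\kappa=\kappa_t$, identity (9) gives the nine relations
$$(\xi_l+\kappa i)^2-(\eta+l+b_i)^2+\alpha_i=O(\delta). \tag{18}$$

Subtract the relation with $i=0$, and then take differences in $l$. This gives $b_i=\kappa i(\xi_{l+1}-\xi_l)+O(\delta)$ for $l=0,1$. With $\varsigma=\xi_1-\xi_0$, we obtain
$$b_i=\kappa\varsigma i+O(\delta),\qquad \xi_l=\xi_0+\varsigma l+O(\delta).$$
By (18) with $i=0$, the quadratic $(\xi_0+\varsigma l)^2-(\eta+l)^2+\alpha_0$ is $O(\delta)$ at $l=0,1,2$. Its coefficients are therefore $O(\delta)$. Thus $\varsigma=\sigma+O(\delta)$ for a sign $\sigma$, and $\xi_0=\sigma\eta+O(\delta)$. It follows that $b_i=\sigma\kappa i+O(\delta)$, and (18) then gives $\alpha_i=O(\delta)$. This proves (17).

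For $\theta\le1$, (17) implies $\min(\delta_{t-1}'^2,\theta)\le C\min(\delta^2,\theta)$ in all cases. Integrate over $\zeta$, using that the density of $z_t$ is bounded below on $[-3,3]$. Then integrate over $(w,s^{t-1})$ to obtain
$$\mathbb E[\min(\delta_{t-1}'^2,\theta);\Omega_{t-1}(M)]\le C\,\mathbb E[\min(\delta_t^2,\theta);\Omega_t(M+9)].\qquad∎$$

### B. Proof of Lemma 8

The proof of Lemma 7 stops at the first failure of local linearity. Here we continue through as many as $c\ell$ failures.

Fix $M$, and put $M_1=\sqrt{M+1}+4$ and $M'=100M_1^2+M+27$. Write $h=h_N$ and $\kappa=\kappa_N$. Call a point $(w,s^{N-1})\in\Omega_{N-1}(M')$ *regular* if
$$\delta_{N-1}'\le1/4\qquad\text{and}\qquad\mathbb E[X_{N+1}^2\mid w,s^{N-1}]\le M'+3.$$
Call the other points of $\Omega_{N-1}(M')$ *bad*. On $\Omega_{N-1}(M')$ we have $X_{N+1}^2\le A_N+M'+z_N^2$. Lemmas 4 and 6 and Markov's inequality therefore give
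$$P(\text{bad})\le C\varepsilon. \tag{19}$$

Given $(w,s^{N-1})$, put $w_i=w+ih$ and $b_i=KX_N(w_i)/\kappa$ for $i\in\mathbb Z$. An index $i$ is regular or bad if $(w_i,s^{N-1})$ is. At a regular index there is a sign $\sigma_i$ such that
$$|b_{i\pm\sigma_i}-b_i\mp1|\le\delta_{N-1}'(w_i)\le1/4. \tag{20}$$

**Nearby inputs come from nearby messages.** If $i$ and $i'$ are regular, then
$$|i-i'|\le C\exp\big(25(b_i-b_{i'})^2\big). \tag{21}$$
This is Le Cam's two-point argument. For every $s_N$,
$$X_{N+1}(w_i,s)^2+X_{N+1}(w_{i'},s)^2\ge(i-i')^2/2.$$
Integrate against the minimum of the two conditional densities of $s_N$. These are unit-variance Gaussians whose means differ by some $x\le5|b_i-b_{i'}|$, so their minimum has mass at least $ce^{-x^2}$. The integral of the left side is at most $2(M'+3)$, which proves (21).

**Most inputs are close to a regular one.** Call $x\in[-M_1K,M_1K]$ *covered* if $|b_i-x|\le R$ for some regular $i$, where $R$ is a large constant. Let $\Psi$ be the Lebesgue measure of the uncovered set. We claim that
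$$\mathbb E\big[\Psi;\,|Y^{N-1}|^2\le M+1\big]\le CK\varepsilon. \tag{22}$$

Since $\Psi\le2M_1K$, by (10) it suffices to prove this under $Q$. Draw $x$ uniformly and independently. Replace $s_N$ by the value for which $aY_N=\kappa x$, and choose $i$ so that $X_{N+1}(w_i,s)\in[0,\kappa)$.

Suppose that $|Y^{N-1}|^2\le M+1$ and $|A_N(w_i,s)|\le1$. Then $(w_i,s)\in\Omega_N(M')$, and $Y_N$, $z_N$ and $X_N$ are bounded. So $\kappa|b_i-x|=|U_N|\le R$ for a suitable $R$. Hence $x$ is covered unless $|A_N(w_i,s)|>1$ or $i$ is bad.

These two conditions define a set of points $(w_i,s)$ of $Q$-measure at most $C\varepsilon$, by Lemma 4 and (19). Under $Q$, the residue of $w$ modulo $h$ has conditional density at most $C/h$ given $s^{N-1}$. At the constructed point, $(Y_N,X_{N+1})$ therefore has a bounded conditional density on a bounded set. So the law of this point is at most $C$ times $Q$, which proves (22).

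**Exceptional cases.** Put $J=K^{1/4}$. Since $K\ge\varepsilon^{-1/N}$, we have $\ell=o(J)$. Define
$$Z=\Psi+\#\{|i|\le3k:\ i\text{ bad}\}+\sum_{|i|\le3k,\ i\text{ regular}}\delta'_{N-1}(w_i)^2.$$
We work on $\Omega_{N-1}(M)$. By (11) and (19), the probability that a bad index lies within $J+1$ of $0$, $k$ or $-k$ is at most $CJ\varepsilon$. This event contributes at most $CJ\varepsilon\ell/K\le\varepsilon$ to the mean of $\min(\delta_{N-1}^2,\ell/K)$.

Let $\mathcal G$ be the rest of $\Omega_{N-1}(M)$. On $\mathcal G$ the index $0$ is regular, so $X_N^2+|Y^{N-1}|^2\le M+1$. By (11), (19), (22) and Lemma 6, $\mathbb E[Z;\mathcal G]\le CK\varepsilon$.

Let $c_0>0$ be a small constant depending only on $N$. If $Z\ge c_0\ell$, then $\ell/K\le Z/(c_0K)$, so this case contributes at most $C\varepsilon$. Assume from now on that $\mathcal G$ holds and $Z<c_0\ell$.

**A self-avoiding walk.** Starting from $i_0=0$, we walk through regular indices so that $b$ increases. From $i$, step to $i+\sigma_i$ if that index is regular.

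Otherwise we *jump*. Since $\Psi<c_0\ell$, some point of $[b_i+R+1,\ b_i+R+1+c_0\ell]$ is covered. So there is a regular $i'$ with $1\le b_{i'}-b_i\le2c_0\ell$, and we move to it. By (21), for $c_0$ small enough,
$$|i'-i|\le C\varepsilon^{-100c_0^2}\le J.$$
Make $2k$ moves in this way. Also make $2k$ moves from $0$ by the symmetric rule that decreases $b$. This produces indices $i_p$, $|p|\le2k$, which are distinct because $b_{i_p}$ is strictly increasing in $p$.

We check that the construction stays in range. As long as $|i|<3k$ and $|b_i-b_0|\le3k$, the intervals used above lie in $[-M_1K,M_1K]$. Also, both neighbors of $i$ have $|A_{N-1}|\le1/4$ and $|X_N|\le5M_1$, so they lie in $\Omega_{N-1}(M')$. A neighbor that forces a jump is thus bad.

Each bad index forces at most two jumps, so the number $\nu$ of jumps satisfies $\nu\le2Z\le2c_0\ell$. Since $\nu J=o(k)$, it follows inductively from (20) that the walk never leaves the stated range.

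The walk visits $4k+1$ distinct integers, so between its extreme positions it moves at least $4k$ in one direction $\sigma$. Its total movement is at most $4k+\nu J$. Its movement against $\sigma$ is therefore at most $\nu J$, and
$$|i_p-\sigma p|\le2\nu J\qquad\text{for all }|p|\le2k.$$
In particular, it passes both $k$ and $-k$. It cannot jump over them, because no bad index lies within $J+1$ of either. So it visits both, and both are regular.

Summing (20) along the walk, and applying Cauchy–Schwarz, gives
$$b_{\pm k}-b_0=\pm\sigma k+O\big(\sqrt{kZ}+\nu J\big).$$
Since $\nu^2\le4c_0\ell Z$ and $\ell J^2\le K$,
$$d_{N-1}(X_N)^2\le C\big(Z/K+\nu^2J^2/K^2\big)\le CZ/K.$$
Consequently
$$\delta_{N-1}^2\le CZ/K+2\sum_{i\in\{-k,0,k\}}\delta_{N-1}'(w_i)^2\,\mathbf 1\{i\text{ regular}\}.$$
By the bound on $\mathbb E[Z;\mathcal G]$, inequality (11) and Lemma 6, the right side has mean at most $C\varepsilon$ on $\mathcal G$. ∎
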